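\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{conclusion}[theorem]{Conclusion}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bI}{\mathbf{I}_F}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{The chain rule singles out the geometric distinguishability measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chain rules give single-letter limits on the sequential discrimination and estimation of quantum channels. The geometric R\'enyi relative entropies and the right logarithmic derivative (RLD) Fisher information obey such rules, and here we prove converses to these facts. A real-valued function of two finite-dimensional states with equal supports satisfies data processing, additivity, and the non-regularized chain rule if and only if, up to exchanging its arguments, it is a non-negative combination of one geometric R\'enyi relative entropy of order $\alpha\in(0,2]$ and the two max-relative entropies. Neither continuity nor a formula for commuting states is assumed. We then replace additivity by the direct-sum property of order $\alpha$ and find the smallest divergence whose channel version bounds the R\'enyi relative entropy obtainable per channel use. It is the geometric one for $\alpha\leq1$ and the sharp one of Fawzi and Fawzi for $\alpha>1$. For one-parameter families with finite RLD Fisher information, we show that no other monotone extension of the classical Fisher information is subadditive on channels. Finally, for every pair of states with equal supports, we construct two channels that output these states at zero input energy and whose optimal Stein, Chernoff, and Hoeffding exponents, at every positive energy, are given by the geometric divergences of the pair.
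\end{abstract}

\tableofcontents

\section{Introduction}

An experimenter who is allowed $n$ uses of an unknown quantum channel can entangle the inputs and adapt each of them to the earlier outputs. A main goal in channel discrimination and estimation is to limit all such strategies by a quantity that refers to one use only. The standard method starts from a distinguishability measure $\bD$ for states and extends it to channels by
\begin{equation}
\bD(\cN\Vert\cM):=\sup_{\rho_{RA}}\bD(\cN_{A\to B}(\rho_{RA})\Vert\cM_{A\to B}(\rho_{RA})).\label{eq:channel}
\end{equation}
One then tries to prove the \emph{chain rule}
\begin{equation}
\bD(\cN_{A\to B}(\rho_{RA})\Vert\cM_{A\to B}(\sigma_{RA}))\leq\bD(\rho_{RA}\Vert\sigma_{RA})+\bD(\cN\Vert\cM),\label{eq:chain}
\end{equation}
also known as an amortization collapse \cite{WBHK}. If it holds, then $n$ uses increase $\bD$ by at most $n\bD(\cN\Vert\cM)$.

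The chain rule holds for the max-relative entropy \cite{WBHK}. It fails for the Umegaki relative entropy, where the channel term has to be regularized \cite{FFRS}. Fang and Fawzi proved it for the Belavkin--Staszewski relative entropy and for the geometric R\'enyi relative entropies of order $\alpha\in(1,2]$ \cite{FF}. Katariya and Wilde proved it for $\alpha\in(0,1)$ and for the RLD Fisher information, and they derived limits on Chernoff exponents, Hoeffding exponents, and estimation errors \cite{KW}. See \cite{BT} for further chain rules.

These results come at a price. The geometric measures are the largest quantum extensions of their classical counterparts \cite{Mat05,Mat13}, and so they give the weakest bounds of the form \eqref{eq:channel}. It is natural to look for a smaller measure with a chain rule. For $\alpha>1$, Fawzi and Fawzi found one, the sharp R\'enyi relative entropy $D^{\#}_\alpha$ \cite{sharp}. It is not additive, and it tends to the Belavkin--Staszewski relative entropy as $\alpha\to1$ \cite{BSD}.

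In this paper we determine all additive measures that have a chain rule. Our main result, Theorem~\ref{thm:main}, states that on pairs of states with equal supports, the only real-valued functions satisfying data processing, additivity, and \eqref{eq:chain} are
\begin{equation}
c\,\widehat D_\alpha(\rho\Vert\sigma)+\lambda_+D_{\max}(\rho\Vert\sigma)+\lambda_-D_{\max}(\sigma\Vert\rho),\qquad \alpha\in(0,2],\quad c,\lambda_\pm\geq0,\label{eq:list}
\end{equation}
and the same functions with $\rho$ and $\sigma$ exchanged. Thus the three axioms force the R\'enyi form, the operator geometric mean, and the endpoint $\alpha=2$. We also identify the best non-additive measures with the direct-sum property, and we prove a corresponding uniqueness theorem for the RLD Fisher information.

Data processing and additivity alone allow many quantum R\'enyi relative entropies \cite{MDSFT}; see \cite{review,additive} for recent work on this class and \cite{Gour} for axioms imposed on channel divergences. Their classical restrictions were classified by Mu, Pomatto, Strack, and Tamuz \cite{MPST}, whose theorem we use. Frenkel, Mosonyi, Vrana, and Weiner characterized the weighted geometric means among \emph{operator-valued} functions \cite{FMVW}, and we use a tensor-power inequality from that line of work. Our measures are scalar functions, for which no underlying operator mean is given. Xu and Fang gave a two-copy criterion for the additivity of a fixed channel pair \cite{XF}, and Hayashi determined which channel families attain the RLD bound \cite{Hay26}. We address the complementary question of which measures work for all channels.

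Section~\ref{sec:summary} lists the results, and Sections~\ref{sec:prelim} and~\ref{sec:setting} fix notation and axioms. Estimation is treated in Section~\ref{sec:est} and discrimination in Section~\ref{sec:disc}. We close in Section~\ref{sec:concl}, and the appendix contains three technical lemmas.

\section{Summary of results}\label{sec:summary}

All systems are finite-dimensional. The results on discrimination concern pairs of states with equal supports, and pairs of channels whose Choi operators have equal supports.

\begin{enumerate}
\item In Section~\ref{sec:rld}, we consider one-parameter families with finite RLD Fisher information. We show that the RLD Fisher information is the only function of a state and its derivative that extends the classical Fisher information, obeys data processing, and is subadditive on channels (Theorem~\ref{thm:rld}).

\item In Section~\ref{sec:smallest}, we consider divergences with the direct-sum property of order $\alpha$. Suppose that \eqref{eq:channel} bounds the classical R\'enyi relative entropy obtainable per use of a measurement channel. Then $\bD=\widehat D_\alpha$ if $\alpha\leq1$, and $\bD\geq D^\#_\alpha$ if $\alpha>1$ (Theorem~\ref{thm:smallest}).

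\item In Section~\ref{sec:rigid}, we show that every additive divergence with this direct-sum property, other than $\widehat D_\alpha$ with $\alpha\leq2$, is non-additive on measurement channels (Theorem~\ref{thm:rigid}).

\item In Section~\ref{sec:main}, we remove the direct-sum assumption and prove the classification \eqref{eq:list} (Theorem~\ref{thm:main}).

\item In Section~\ref{sec:energy}, we realize the geometric divergences of any given pair in the exact error exponents of an energy-constrained discrimination problem, using channels constructed from that pair (Theorem~\ref{thm:energy}).
\end{enumerate}

\section{Quantum information preliminaries}\label{sec:prelim}

Let $|\Gamma\rangle_{RA}=\sum_i|i\rangle|i\rangle$, and let $\Gamma^{\cN}=\cN(|\Gamma\rangle\langle\Gamma|)$ denote the Choi operator. A pure input has the form $(Z\otimes I)|\Gamma\rangle$ with $\Tr[Z^\dag Z]=1$, and it produces $Z\Gamma^{\cN}Z^\dag$. By the \emph{measurement} $\{A_y\}_y$, where $A_y\geq0$ and $\sum_yA_y=I$, we mean the channel with Choi operator $\sum_yA_y\otimes|y\rangle\langle y|$. Its output is $\bigoplus_yZA_yZ^\dag$. The choice $Z=\langle x|$ describes a pure input with no reference system and gives the distribution $\langle x|A_y|x\rangle$.

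A pair $a=(A,B)$ of positive semi-definite operators is \emph{regular} if $A$ and $B$ have the same support. It is \emph{normalized} if both are states, and \emph{classical} if they commute. A pair of channels is regular if their Choi operators form a regular pair. Regular channel pairs send regular pairs to regular pairs. All pairs in this paper are regular.

Tensor products, direct sums, and linear combinations of pairs are taken componentwise. We write $a\succeq b$ if one channel maps each component of $a$ to the corresponding component of $b$, and $a\simeq b$ if also $b\succeq a$. The trivial pair is $\one=(1,1)$. The erased version of a normalized pair $a$ is
\begin{equation}
a_\eta:=\eta a\oplus(1-\eta)\one,\qquad\eta\in[0,1].
\end{equation}

For a normalized pair $a=(\rho,\sigma)$, restrict to the support and write $T:=\sigma^{-1/2}\rho\sigma^{-1/2}=\sum_tt\,\Pi_t$. Matsumoto's \emph{reverse test} \cite{Mat13} is the classical pair $\hat a=(\hat p,\hat q)$ with
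\begin{equation}
\hat q(t)=\Tr[\sigma\Pi_t],\qquad\hat p(t)=t\,\hat q(t).\label{eq:reverse}
\end{equation}
Preparing $\sigma^{1/2}\Pi_t\sigma^{1/2}/\hat q(t)$ from $t$ shows that $\hat a\succeq a$. Let $D_\alpha$ be the classical R\'enyi relative entropy, with $D_1$ the Kullback--Leibler divergence. The geometric R\'enyi relative entropy is $\widehat D_\alpha(\rho\Vert\sigma):=D_\alpha(\hat p\Vert\hat q)$. With $G_w(X,Y):=X^{1/2}(X^{-1/2}YX^{-1/2})^wX^{1/2}$, this reads
\begin{equation}
\widehat D_\alpha(\rho\Vert\sigma)=\frac{\ln\Tr[G_\alpha(\sigma,\rho)]}{\alpha-1}\quad(\alpha\neq1),\qquad
\widehat D_1(\rho\Vert\sigma)=\Tr[\rho\ln(\rho^{1/2}\sigma^{-1}\rho^{1/2})].
\end{equation}
The last quantity is the Belavkin--Staszewski relative entropy. The max-relative entropy is $D_{\max}(\rho\Vert\sigma):=\ln\Vert T\Vert_\infty=D_\infty(\hat p\Vert\hat q)$. For $\alpha>1$, the sharp R\'enyi relative entropy \cite{sharp} is
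\begin{equation}
D^\#_\alpha(\rho\Vert\sigma):=\frac1{\alpha-1}\ln\min\{\Tr[H]:H\geq0,\ \rho\leq G_{1/\alpha}(\sigma,H)\}.\label{eq:sharp}
\end{equation}

\section{Setting and axioms}\label{sec:setting}

\begin{definition}[Divergence]
A divergence is a real-valued function $\bD$ of normalized regular pairs that obeys data processing: $a\succeq b$ implies $\bD(a)\geq\bD(b)$. It is \emph{additive} if $\bD(a\otimes b)=\bD(a)+\bD(b)$. It \emph{has the chain rule} if \eqref{eq:chain} holds for all regular pairs of states and of channels.
\end{definition}

A divergence is invariant under isometries, and pure inputs suffice in \eqref{eq:channel}. An additive divergence satisfies $\bD(\one)=0$, and hence $\bD\geq0$ and $\bD(\rho\Vert\rho)=0$. If $\bD(\one)=0$, then two applications of the chain rule give \emph{subadditivity on channels}:
\begin{equation}
\bD(\cN_1\otimes\cN_2\Vert\cM_1\otimes\cM_2)\leq\bD(\cN_1\Vert\cM_1)+\bD(\cN_2\Vert\cM_2).\label{eq:sub}
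\end{equation}

Given $\bD$ and $\alpha\in(0,\infty)$, define a quasi-entropy of unnormalized regular pairs by $\bQ(0\Vert0):=0$ and, for states $\rho,\sigma$ and numbers $p,q>0$,
\begin{equation}
\bQ(p\rho\Vert q\sigma):=\begin{cases}p^\alpha q^{1-\alpha}e^{(\alpha-1)\bD(\rho\Vert\sigma)}&\text{if }\alpha\neq1,\\ p\ln(p/q)+p\,\bD(\rho\Vert\sigma)&\text{if }\alpha=1.\end{cases}\label{eq:Q}
\end{equation}
A channel cannot increase $\bQ$ if $\alpha\geq1$, and it cannot decrease $\bQ$ if $\alpha<1$.

\begin{definition}[Order $\alpha$]
A divergence has order $\alpha$ if $\bD(\one)=0$ and the direct-sum property $\bQ(a\oplus b)=\bQ(a)+\bQ(b)$ holds.
\end{definition}

This is R\'enyi's mean-value axiom \cite{MDSFT}. The Umegaki, Petz, sandwiched, geometric, and sharp relative entropies satisfy it throughout their data-processing ranges. A divergence of order $\alpha$ equals $D_\alpha$ on classical pairs, and so the reverse test gives
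\begin{equation}
\bD\leq\widehat D_\alpha.\label{eq:maximal}
\end{equation}

\section{Optimal limits on quantum channel estimation}\label{sec:est}

\subsection{Channels that reveal the reverse test}

We begin with a construction that serves both for estimation and for discrimination. It uses the channel inputs as the pointer of a von Neumann measurement on the environment. As in \AA berg's catalytic use of coherence \cite{Aberg}, one broad pointer is shared among many systems and disturbs each of them only slightly.

Fix a state $\omega>0$ and a Hermitian operator $L=\sum_ll\,\Pi_l$ on the same space. Let
\begin{equation}
\mathcal A:=\{\tau>0:\Tr[\tau\Pi_l]=\Tr[\omega\Pi_l]\text{ for all }l\}.
\end{equation}
This is a relatively open convex set of states, and it contains $\omega(s):=e^{isL}\omega e^{-isL}$ for all real $s$. Given $\omega_0,\ldots,\omega_J\in\mathcal A$, define
\begin{equation}
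\cN_X(|j\rangle\langle k|):=|j\rangle\langle k|\otimes\omega_j^{1/2}X\omega_k^{1/2}.\label{eq:pointer}
\end{equation}
Call $X$ \emph{admissible} if it is a non-negative function of $L$ with $\Tr[\omega X]=1$. In this case $\cN_X$ is a channel. Indeed, its Choi operator has the form $CXC^\dag$, and $\Tr[\omega_jX]=1$ for all $j$.

The pure input $\sum_j|r_j\rangle_R|j\rangle_A$ produces $ZXZ^\dag$, where $Z=\sum_j|r_j\rangle|j\rangle\otimes\omega_j^{1/2}$. By the polar decomposition of $Z$, up to an isometry independent of $X$, this output is
\begin{equation}
\bar\omega^{1/2}X\bar\omega^{1/2},\qquad\bar\omega:=Z^\dag Z=\sum_j\langle r_j|r_j\rangle\,\omega_j.\label{eq:oneuse}
\end{equation}

\begin{lemma}\label{lem:pointer}
Let $g$ be a real, even unit vector in $L^2(\mathbb R)$, and let $\mu$ be the squared modulus of its unitary Fourier transform. Suppose that $\omega(s)=\sum_jw_j(s)\omega_j$ on the support of $\mu$, with measurable probability weights $w_j(s)$. Consider the input
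\begin{equation}
|\varphi_n\rangle:=\sum_{j_1,\ldots,j_n}\Big(\int ds\,\mu(s)\prod_{i=1}^nw_{j_i}(s)\Big)^{1/2}|j_1\cdots j_n\rangle.
\end{equation}
There is a measurement that, for every admissible $X$, turns $\cN_X^{\otimes n}(\varphi_n)$ into the random variable
\begin{equation}
Y=l_1+\cdots+l_n+\xi.
\end{equation}
Here the summands are independent, each $l_i$ has distribution $\Tr[\omega X\Pi_l]$, and $\xi$ has density $g^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:oneuse} for $n$ uses, the output is $\Omega^{1/2}X^{\otimes n}\Omega^{1/2}$ up to an isometry, where $\Omega=\int ds\,\mu(s)\omega(s)^{\otimes n}$. Let $L^{(n)}$ be the sum of the copies of $L$ on the $n$ factors. Plancherel's theorem gives $\int ds\,\mu(s)e^{is(l-l')}=\int dy\,g(y-l)g(y-l')$. Comparing matrix elements in an eigenbasis of $L^{(n)}$, we obtain
\begin{equation}
\Omega=\int dy\,\Omega_y,\qquad\Omega_y:=g(y-L^{(n)})\,\omega^{\otimes n}g(y-L^{(n)}).
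\end{equation}
Thus $\Omega^{-1/2}\Omega_y\Omega^{-1/2}dy$ is a POVM. Since $X$ commutes with $L$, its outcome has density $\Tr[\Omega_yX^{\otimes n}]=\Tr[(\omega X)^{\otimes n}g(y-L^{(n)})^2]$, which is the density of $Y$.
\end{proof}

\subsection{Uniqueness of the RLD Fisher information}\label{sec:rld}

Let $(\rho,\dot\rho)$ be the value and the derivative of a family of states at $\theta=0$. In this section we require $\operatorname{supp}(\dot\rho)\subseteq\operatorname{supp}(\rho)$, and we impose the same condition on the Choi operators of channel families. These are the conditions under which the RLD Fisher information $\widehat I_F(\rho,\dot\rho):=\Tr[\dot\rho\rho^{-1}\dot\rho]$ and its channel version are finite \cite{KW}. For a function $\bI$ of $(\rho,\dot\rho)$, let $\bI(\{\cN^\theta\}):=\sup_{\rho_{RA}}\bI(\{\cN^\theta(\rho_{RA})\})$.

\begin{theorem}\label{thm:rld}
Let $\bI$ be a real-valued function of $(\rho,\dot\rho)$ that does not increase under parameter-independent channels and equals the classical Fisher information when $\rho$ and $\dot\rho$ commute. The following are equivalent:
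\begin{enumerate}
\item $\bI(\{\cN^\theta(\rho^\theta_{RA})\})\leq\bI(\{\rho_{RA}^\theta\})+\bI(\{\cN^\theta\})$ for all state and channel families.
\item $\bI(\{\cN^\theta\otimes\cM^\theta\})\leq\bI(\{\cN^\theta\})+\bI(\{\cM^\theta\})$ for all channel families.
\item $\bI=\widehat I_F$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication $3\Rightarrow1$ is the chain rule of \cite{KW}, and $1\Rightarrow2$ follows by applying it twice. Assume statement~2. Restrict to the support of $\rho$, suppose that $\dot\rho\neq0$, and put $L:=\rho^{-1/2}\dot\rho\rho^{-1/2}=\sum_ll\,\Pi_l$. The distribution
\begin{equation}
q_\theta(l):=(1+\theta l)\Tr[\rho\Pi_l]\label{eq:revest}
\end{equation}
has Fisher information $\Tr[\rho L^2]=\widehat I_F(\rho,\dot\rho)=:F$. Preparing a state proportional to $\rho^{1/2}\Pi_l\rho^{1/2}$ from $l$ yields $\rho+\theta\dot\rho$. Hence $\bI(\rho,\dot\rho)\leq F$, as in \cite{Mat05}.

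We next show that $\bI$ is upper semicontinuous at $(\rho,\dot\rho)$. Fix $\eta\in(0,1)$. Every $(\rho',\dot\rho')$ close enough to $(\rho,\dot\rho)$ equals $(1-\eta)(\rho,\dot\rho)+\eta(\tau,\dot\tau)$ for some state $\tau>0$ with $\widehat I_F(\tau,\dot\tau)\leq F+1$. It can therefore be prepared from $(\rho,\dot\rho)$ together with the classical family \eqref{eq:revest} for $(\tau,\dot\tau)$, erased with probability $1-\eta$. Statement~2, for channels with trivial input, gives
\begin{equation}
\bI(\rho',\dot\rho')\leq\bI(\rho,\dot\rho)+\eta(F+1).
\end{equation}

Now fix $\varepsilon>0$ and use \eqref{eq:pointer} with $\omega=\rho$ and $\cN^\theta:=\cN_{I+\theta L}$. Choose the $\omega_j$ so that their convex hull is a small neighborhood of $\rho$ in $\mathcal A$. By \eqref{eq:oneuse} and upper semicontinuity, we can arrange that
\begin{equation}
\bI(\{\cN^\theta\})\leq\bI(\rho,\dot\rho)+\varepsilon.
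\end{equation}
The hull contains $\omega(s)$ for all $s$ in some interval $[-s_0,s_0]$. Choose $g$ with a smooth Fourier transform supported in this interval. Then $g^2$ has a finite variance $v$, which does not depend on $n$.

At $\theta=0$, the variable $Y$ of Lemma~\ref{lem:pointer} satisfies $\partial_\theta\mathbb E[Y]=nF$ and $\operatorname{Var}(Y)=nF+v$. Approximate $Y$ in mean square by functions of $Y$ that take finitely many values. Applying the Cram\'er--Rao inequality to these, followed by data processing and statement~2, we find that
\begin{equation}
\frac{(nF)^2}{nF+v}\leq\bI(\{(\cN^\theta)^{\otimes n}\})\leq n\,(\bI(\rho,\dot\rho)+\varepsilon).
\end{equation}
Divide by $n$, let $n\to\infty$, and then let $\varepsilon\to0$.
\end{proof}

Theorem~\ref{thm:rld} does not assume that $\bI$ is a quadratic form in $\dot\rho$. It concerns bounds obtained by maximizing a function of the output family. Tighter single-letter expressions of a different kind exist, such as the minimization over Kraus representations in \cite{ZJ}.

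\section{Optimal limits on quantum channel discrimination}\label{sec:disc}

\subsection{The smallest divergence that gives a single-letter limit}\label{sec:smallest}

Let $\bD$ have order $\alpha$. For $A,B>0$ and $\omega\geq0$, define
\begin{equation}
f_{A,B}(\omega):=\bQ(ZAZ^\dag\Vert ZBZ^\dag),\qquad Z^\dag Z=\omega.
\end{equation}
By isometric invariance, the choice of $Z$ does not matter. This is the contribution of one measurement outcome to the quasi-entropy of the output. For invertible $K$,
\begin{equation}
f_{KAK^\dag,KBK^\dag}(\omega)=f_{A,B}(K^\dag\omega K).\label{eq:cong}
\end{equation}

\begin{lemma}\label{lem:f}
The function $f=f_{A,B}$ is homogeneous of degree one, concave if $\alpha\geq1$, and convex if $\alpha<1$. If $uB\leq A\leq vB$ with $u,v>0$ and $\alpha\neq1$, then
\begin{equation}
u^\alpha\Tr[\omega B]\leq f(\omega)\leq v^\alpha\Tr[\omega B].\label{eq:fbounds}
\end{equation}
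If $\alpha=1$, then instead $\Tr[\omega A]\ln u\leq f(\omega)\leq\Tr[\omega A]\ln v$.
\end{lemma}

\begin{proof}
Homogeneity follows from \eqref{eq:Q}. Given $\omega_i=Z_i^\dag Z_i$, represent $\omega_1+\omega_2$ by the column $Z=\binom{Z_1}{Z_2}$. Deleting the off-diagonal blocks of the output is a channel. The direct-sum property then gives $f(\omega_1+\omega_2)\geq f(\omega_1)+f(\omega_2)$ for $\alpha\geq1$, and the opposite inequality for $\alpha<1$. Finally, the value of $\bQ$ on a pair lies between its values on the pair of traces and on the reverse test. Both are classical pairs with likelihood ratios in $[u,v]$.
\end{proof}

It follows that $f$ has a \emph{tangent} at every $\omega_0>0$. This is a Hermitian $H$ with $\Tr[\omega_0H]=f(\omega_0)$ such that, for all $\omega\geq0$,
\begin{equation}
f(\omega)\leq\Tr[\omega H]\quad(\alpha\geq1),\qquad f(\omega)\geq\Tr[\omega H]\quad(\alpha<1).
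\end{equation}
If $\alpha>1$, then $H>0$ by \eqref{eq:fbounds}. The next proof turns a tangent into a pair of measurements.

\begin{theorem}\label{thm:smallest}
Let $\bD$ be a divergence of order $\alpha\in(0,\infty)$. Suppose that
\begin{equation}
D_\alpha(\cN^{\otimes n}(\varphi)\Vert\cM^{\otimes n}(\varphi))\leq n\,\bD(\cN\Vert\cM)\label{eq:valid}
\end{equation}
for every regular pair of measurements, every $n$, and every pure input $\varphi$ without a reference system. Then $\bD=\widehat D_\alpha$ if $\alpha\leq1$, and $\bD\geq D_\alpha^\#$ if $\alpha>1$.
\end{theorem}

\begin{proof}
Fix states $\rho,\sigma>0$. Below we abbreviate $\langle x|X|x\rangle$ by $\langle X\rangle_x$.

\emph{The case $\alpha>1$.} Let $H$ be a tangent of $f_{\rho,\sigma}$ at $I$, so that $\Tr[H]=\bQ(\rho\Vert\sigma)$. Put $A:=H^{-1/2}\rho H^{-1/2}$ and $B:=H^{-1/2}\sigma H^{-1/2}$. By \eqref{eq:cong}, $f_{A,B}(\omega)\leq\Tr[\omega]$. Choose $\kappa,\eta>0$ with $\kappa A<I$ and $\eta B\leq I/2$, and set
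\begin{equation}
\cN:=\{\kappa A,\,I-\kappa A\},\qquad\cM:=\{\eta B,\,I-\eta B\},\qquad\Lambda:=\kappa^\alpha\eta^{1-\alpha}.\label{eq:meas}
\end{equation}
For every pure input, the first outcome contributes at most $\Lambda$ to $\bQ$. By \eqref{eq:fbounds}, the second contributes at most $2^\alpha$. Hence
\begin{equation}
e^{(\alpha-1)\bD(\cN\Vert\cM)}\leq\Lambda+2^\alpha.\label{eq:measbound}
\end{equation}
On the left of \eqref{eq:valid}, keep only the string in which the first outcome occurs $n$ times. For all unit vectors $x$, this gives
\begin{equation}
\Lambda^n\langle A^{\otimes n}\rangle_x^\alpha\,\langle B^{\otimes n}\rangle_x^{1-\alpha}\leq(\Lambda+2^\alpha)^n.
\end{equation}
Let $\eta\to0$ with $n$ and $\kappa$ fixed, so that $\Lambda\to\infty$. Taking $x$ proportional to $(H^{1/2})^{\otimes n}y$ and rearranging, we obtain
\begin{equation}
\langle\rho^{\otimes n}\rangle_y\leq\langle\sigma^{\otimes n}\rangle_y^{1-1/\alpha}\langle H^{\otimes n}\rangle_y^{1/\alpha}
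\end{equation}
for all $n$ and $y$. Lemma~\ref{lem:tensor} yields $\rho\leq G_{1/\alpha}(\sigma,H)$. So $H$ is feasible in \eqref{eq:sharp}, and $D^\#_\alpha(\rho\Vert\sigma)\leq\bD(\rho\Vert\sigma)$.

\emph{The case $\alpha<1$.} Again let $H$ be a tangent of $f_{\rho,\sigma}$ at $I$. It need not be positive, and so we mix it with $G:=G_\alpha(\sigma,\rho)>0$. With $P_t:=\sigma^{1/2}\Pi_t\sigma^{1/2}$, we have $\rho=\sum_ttP_t$ and $\sigma=\sum_tP_t$. Data processing and the direct-sum property give
\begin{equation}
f_{\rho,\sigma}(\omega)\geq\sum_tt^\alpha\Tr[\omega P_t]=\Tr[\omega G].
\end{equation}
Choose $\varepsilon\in(0,1)$ such that $H':=(1-\varepsilon)G+\varepsilon H>0$. Then $f_{\rho,\sigma}(\omega)\geq\Tr[\omega H']$. Define $A$ and $B$ as before with $H'$ in place of $H$, so that $f_{A,B}(\omega)\geq\Tr[\omega]$. For $\kappa>0$ with $\kappa A,\kappa B<I$ and for $\eta\in(0,1)$, set
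\begin{align}
\cN&:=\{\kappa A,\ (1-\eta)(I-\kappa A),\ \eta(I-\kappa A)\},\\
\cM&:=\{\kappa B,\ \eta(I-\kappa B),\ (1-\eta)(I-\kappa B)\}.
\end{align}
The first outcome contributes at least $\kappa$ to $\bQ$. Hence \eqref{eq:valid} says that the output distributions $p,q$ of $n$ uses satisfy $\sum p^\alpha q^{1-\alpha}\geq\kappa^n$. As $\eta\to0$, every term vanishes except the one in which the first outcome occurs $n$ times. Undoing the change of variables gives
\begin{equation}
\langle H'^{\otimes n}\rangle_y\leq\langle\sigma^{\otimes n}\rangle_y^{1-\alpha}\langle\rho^{\otimes n}\rangle_y^{\alpha}.
\end{equation}
By Lemma~\ref{lem:tensor}, $H'\leq G$, and therefore $H\leq G$. Thus $\bQ(\rho\Vert\sigma)\leq\Tr[G]$, which means $\bD\geq\widehat D_\alpha$. Equality follows from \eqref{eq:maximal}.

\emph{The case $\alpha=1$.} Put $S:=\rho^{-1/2}\sigma\rho^{-1/2}$, so that $\widehat D_1(\rho\Vert\sigma)=-\Tr[\rho\ln S]$. Let $H=\sum_{j\geq1}h_j|j\rangle\langle j|$ be a tangent of $f_{I,S}$ at $\rho$, so that $\Tr[\rho H]=\bD(\rho\Vert\sigma)$. Fix $h>\max_jh_j$ and $\kappa>0$ with $\kappa S\leq I/2$. For $0<\eta\leq1/4$, define measurements $\cN=\{A_y\}$ and $\cM=\{B_y\}$ by
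\begin{align}
A_0&:=(1-2\eta)I,&A_j&:=\eta|j\rangle\langle j|,&A_*&:=\eta I,\\
B_0&:=\kappa S,&B_j&:=e^{-(h-h_j)/\eta}A_j,&B_*&:=I-B_0-\textstyle\sum_{j\geq1}B_j.
\end{align}
Consider an input with $Z^\dag Z=\omega$. The outcome $0$ contributes $f_{I,S}(\omega)-\ln\kappa+O(\eta)$ to $\bQ$, uniformly in $\omega$. The outcomes $j\geq1$ together contribute $h-\Tr[\omega H]$. The contribution of $*$ is not positive, because $A_*\leq B_*$. Therefore
\begin{equation}
\bD(\cN\Vert\cM)\leq h-\ln\kappa+O(\eta).
\end{equation}

Now fix $n$ and a unit vector $x$, and let $\eta\to0$ on the left of \eqref{eq:valid}. The all-zero string contributes $-n\ln\kappa-\ln\langle S^{\otimes n}\rangle_x$ in the limit. A string whose only non-zero letter is $j$, in position $i$, contributes $(h-h_j)\langle(|j\rangle\langle j|)_i\rangle_x$. A string whose only non-zero letter is $*$ contributes $O(\eta\ln\eta)$. Every other string has probability $O(\eta^2)$ and log-likelihood ratio $O(1/\eta)$. Writing $H_i$ for $H$ on the $i$th factor, we conclude that
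\begin{equation}
-\ln\langle S^{\otimes n}\rangle_x\leq\langle H_1+\cdots+H_n\rangle_x.\label{eq:alpha1}
\end{equation}

Let $v$ be a unit vector and $\delta>0$. Project $v^{\otimes n}$ onto the spectral subspace where $\ln S^{\otimes n}\leq n(\langle\ln S\rangle_v+\delta)$, and call the normalized result $x_n$. By the law of large numbers, $\Vert x_n-v^{\otimes n}\Vert\to0$. Insert $x_n$ in \eqref{eq:alpha1}, divide by $n$, and take the limit to get $-\langle\ln S\rangle_v-\delta\leq\langle H\rangle_v$. Hence $H\geq-\ln S$ and $\bD\geq\widehat D_1$. Equality again follows from \eqref{eq:maximal}.
\end{proof}

The divergences $\widehat D_\alpha$ for $\alpha\leq1$ and $D^\#_\alpha$ for $\alpha>1$ have the chain rule \cite{KW,FF,sharp}, and so they satisfy \eqref{eq:valid}. Theorem~\ref{thm:smallest} is therefore tight for every $\alpha$.

\begin{conclusion}
Among divergences of order $\alpha\in(0,1]$, only $\widehat D_\alpha$ has the chain rule. Moreover, among divergences of order one, only the Belavkin--Staszewski relative entropy has a channel version that bounds the Stein exponent of every regular channel pair. Indeed, such a bound implies \eqref{eq:valid}, by the classical Stein lemma applied to repetitions of the $n$-use experiment.
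\end{conclusion}

\subsection{Additivity on channels forces the geometric mean}\label{sec:rigid}

For $\alpha>1$, Theorem~\ref{thm:smallest} leaves room between $D^\#_\alpha$ and $\widehat D_\alpha$. Additivity removes it. The reason is that two copies of any pair are invariant under a partial swap, and this symmetry will force $f$ to be linear.

\begin{theorem}\label{thm:rigid}
Let $\bD$ be an additive divergence of order $\alpha\in(0,\infty)$ such that \eqref{eq:sub} holds for all regular pairs of measurements. Then $\alpha\leq2$ and $\bD=\widehat D_\alpha$.
\end{theorem}

\begin{proof}
Iterating \eqref{eq:sub} gives \eqref{eq:valid}, and so Theorem~\ref{thm:smallest} settles the case $\alpha\leq1$. Let $\alpha>1$. Fix $T=\operatorname{diag}(t_1,\ldots,t_d)>0$, and put $f:=f_{T,I}$ and $F:=f_{T\otimes T,I\otimes I}$. We show that
\begin{equation}
f(\omega)=\Tr[\omega T^\alpha]\qquad\text{for all }\omega>0.\label{eq:linear}
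\end{equation}
For each $\omega>0$, choose a tangent $H_\omega$ of $f$ at $\omega$, and set $X_\omega:=\omega H_\omega$.

\emph{Step 1: products of tangents are tangents.} Given $\omega,\tau>0$, form the measurements \eqref{eq:meas} from $(A,B)=(H^{-1/2}TH^{-1/2},H^{-1})$, once with $H=H_\omega$ and once with $H=H_\tau$. Use the same $\kappa$ and $\eta$ for both, and call the two operator pairs $(A_1,B_1)$ and $(A_2,B_2)$. Keep only the block in which both measurements give their first outcome. Then \eqref{eq:sub} and \eqref{eq:measbound} imply, for every state $\Omega$, that
\begin{equation}
\Lambda^2f_{A_1\otimes A_2,B_1\otimes B_2}(\Omega)\leq(\Lambda+2^\alpha)^2.
\end{equation}
Letting $\eta\to0$ and using \eqref{eq:cong}, we get
\begin{equation}
F(\Omega)\leq\Tr[\Omega(H_\omega\otimes H_\tau)]\qquad\text{for all }\Omega\geq0.\label{eq:prodtangent}
\end{equation}
By additivity, $F(\omega\otimes\tau)=f(\omega)f(\tau)$, and so equality holds at $\Omega=\omega\otimes\tau$.

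\emph{Step 2: the partial swap.} Let $\mathbb S$ be the swap operator. The unitary $e^{is\mathbb S}$ commutes with $T\otimes T$. By \eqref{eq:cong}, $F$ is constant along the curve $\Omega_s:=e^{is\mathbb S}(\omega\otimes\tau)e^{-is\mathbb S}$. By \eqref{eq:prodtangent}, the function $s\mapsto\Tr[\Omega_s(H_\omega\otimes H_\tau)]$ then has a minimum at $s=0$. Since $\Tr[\mathbb S(X\otimes Y)]=\Tr[XY]$, its derivative there is $i\Tr[X_\omega X_\tau]-i\Tr[X_\omega^\dag X_\tau^\dag]$. We conclude that
\begin{equation}
\Tr[X_\omega X_\tau]\in\mathbb R\qquad\text{for all }\omega,\tau>0.\label{eq:real}
\end{equation}

\emph{Step 3: symmetries of $f$.} Let $\mathcal G$ be the group of invertible matrices $g$ with $f(g\omega g^\dag)=f(\omega)$ for all $\omega>0$. We claim that, for every matrix $K$,
\begin{equation}
\Tr[KX_\omega]\in\mathbb R\text{ for all }\omega>0\quad\Longrightarrow\quad e^{isK}\in\mathcal G\text{ for all }s\in\mathbb R.\label{eq:flow}
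\end{equation}
To see this, let $\omega_s:=e^{isK}\omega e^{-isK^\dag}$. The function $\phi(s):=f(\omega_s)$ is locally Lipschitz because $f$ is concave. At any point $r$, it is touched from above by the smooth function $s\mapsto\Tr[\omega_sH_{\omega_r}]$, whose derivative at $r$ is $-2\operatorname{Im}\Tr[KX_{\omega_r}]=0$. So $\phi'$ vanishes wherever it exists, and $\phi$ is constant.

\emph{Step 4: unitary invariance.} By \eqref{eq:fbounds}, the identity $f(gg^\dag)=f(I)$ bounds $\Tr[gg^\dag]$ uniformly on $\mathcal G$. As $\mathcal G$ is a closed subgroup of the invertible matrices, it is compact. Averaging $g^\dag g$ with its Haar measure gives $W>0$ such that $g^\dag Wg=W$ for all $g\in\mathcal G$.

By \eqref{eq:real} and \eqref{eq:flow}, $e^{isX_\omega}\in\mathcal G$. Differentiating at $s=0$ yields $WX_\omega=X_\omega^\dag W$, so that every $W^{1/2}X_\omega W^{-1/2}$ is Hermitian. Consequently \eqref{eq:flow} applies to $K=W^{-1/2}YW^{1/2}$ for every Hermitian $Y$. This shows that $W^{-1/2}UW^{1/2}\in\mathcal G$ for every unitary $U$. In other words, $f(\omega)$ depends only on the eigenvalues $\nu_1,\ldots,\nu_d$ of $W^{1/2}\omega W^{1/2}$.

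\emph{Step 5: evaluation.} Diagonal unitaries commute with $T$ and so belong to $\mathcal G$. Hence $W$ is diagonal. For diagonal $\omega$, the pair $(\omega^{1/2}T\omega^{1/2},\omega)$ is classical, and $f(\omega)=\sum_j\omega_{jj}t_j^\alpha$. By Step~4, for every $\omega>0$,
\begin{equation}
f(\omega)=\sum_j\nu_j\,t_j^\alpha/W_{jj},
\end{equation}
in whichever order the eigenvalues are listed. Thus $t_j^\alpha/W_{jj}$ does not depend on $j$, which proves \eqref{eq:linear}.

Taking $\omega=\sigma$ and $T=\sigma^{-1/2}\rho\sigma^{-1/2}$ gives $\bD=\widehat D_\alpha$. Finally, $\bQ$ is jointly convex, by the direct-sum property and data processing. So \eqref{eq:linear} shows that $T\mapsto\Tr[\omega T^\alpha]$ is convex for every $\omega>0$, in every dimension. This says that $t^\alpha$ is operator convex on $(0,\infty)$, which is false for $\alpha>2$ \cite[Chapter~V]{Bhatia}.
\end{proof}

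\begin{conclusion}
Every additive divergence of finite order that differs from the geometric one is strictly superadditive on some two regular pairs of measurements. This applies to the Umegaki relative entropy, to the Petz--R\'enyi relative entropies with $0<\alpha<2$, and to the sandwiched ones with $1/2\leq\alpha<\infty$. For the Umegaki relative entropy and general channels, non-additivity was first found in \cite{FFRS}.
\end{conclusion}

\subsection{Classification of additive divergences with a chain rule}\label{sec:main}

\begin{theorem}\label{thm:main}
A real-valued function of normalized regular pairs satisfies data processing, additivity, and the chain rule if and only if, possibly after exchanging its arguments, it equals
\begin{equation}
c\,\widehat D_\alpha(\rho\Vert\sigma)+\lambda_+D_{\max}(\rho\Vert\sigma)+\lambda_-D_{\max}(\sigma\Vert\rho)
\end{equation}
for some $\alpha\in(0,2]$ and $c,\lambda_+,\lambda_-\geq0$. Moreover, if such a function equals $D_\alpha$ on classical pairs for some $\alpha\in(0,\infty)$, then $\alpha\leq2$ and the function is $\widehat D_\alpha$.
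\end{theorem}

In view of Theorem~\ref{thm:rigid}, the remaining task is to derive the direct-sum property from the axioms. The tool is the following special case of the chain rule. Given normalized pairs $a$ and $b$, consider the pair of channels that reads a classical bit and prepares $a$ or $b$ accordingly. On any input, its output is equivalent to $wa\oplus(1-w)b$ for some $w\in[0,1]$. Hence, whenever $x_0\oplus x_1$ is normalized,
\begin{equation}
\bD\big((x_0\otimes a)\oplus(x_1\otimes b)\big)\leq\bD(x_0\oplus x_1)+\sup_{w\in[0,1]}\bD\big(wa\oplus(1-w)b\big).\label{eq:branch}
\end{equation}

For classical pairs and $\alpha\in[-\infty,\infty]$, define
\begin{equation}
R_\alpha(p,q):=\begin{cases}D_\alpha(p\Vert q)&\text{if }\alpha\geq1/2,\\D_{1-\alpha}(q\Vert p)&\text{if }\alpha\leq1/2.\end{cases}\label{eq:R}
\end{equation}
This is continuous in $\alpha$ on $[-\infty,\infty]$, and it is strictly positive if $p\neq q$. We also write $\bT(\rho,\sigma):=\lambda_+D_{\max}(\rho\Vert\sigma)+\lambda_-D_{\max}(\sigma\Vert\rho)$.

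\begin{lemma}[Only one finite order occurs]\label{lem:classical}
Let $\bD$ be an additive divergence with the chain rule. There are $\alpha\in\mathbb R$ and $c,\lambda_\pm\geq0$ such that $\bD=cR_\alpha+\bT$ on classical pairs.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mpst}, $\bD=\int R_\alpha\,dm(\alpha)$ on classical pairs for a finite measure $m$. Put $\lambda_\pm:=m(\{\pm\infty\})$, and let $m_0$ be the restriction of $m$ to $\mathbb R$. We must show that the support of $m_0$ has at most one point.

Let $e=(p,q)$ be the binary pair with $p(1)=2/3$ and $q(1)=1/3$. The distribution proportional to $p^\alpha q^{1-\alpha}$ gives the letter $1$ the probability $\pi_\alpha:=2^\alpha/(2^\alpha+2^{1-\alpha})$. The map $\alpha\mapsto\pi_\alpha$ extends to a homeomorphism from $[-\infty,\infty]$ onto $[0,1]$.

Given classical pairs $a,b$ and a set $U\subseteq[-\infty,\infty]$, define a two-stage experiment $z_n$ as follows. Observe $e^{\otimes n}$, and let $\hat\alpha$ be such that the frequency of ones is $\pi_{\hat\alpha}$. Then observe $a$ if $\hat\alpha\in U$, and $b$ otherwise. For real $\alpha$, direct evaluation gives
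\begin{equation}
R_\alpha(z_n)-nR_\alpha(e)=M_\alpha(w_{n,\alpha}),\qquad M_\alpha(w):=R_\alpha\big(wa\oplus(1-w)b\big),\label{eq:gain}
\end{equation}
where $w_{n,\alpha}$ is the probability that $\hat\alpha\in U$ for independent letters with mean $\pi_\alpha$. It tends to one if $\alpha$ is interior to $U$, and to zero if $\alpha$ is interior to the complement. The function $M_\alpha$ moves continuously from $R_\alpha(b)$ to $R_\alpha(a)$, and it is strictly monotone unless these values agree.

Choose $U=\{\beta:R_\beta(a)\geq R_\beta(b)\}$. Then \eqref{eq:gain} converges boundedly to $\max\{R_\alpha(a),R_\alpha(b)\}$. For $\alpha=\pm\infty$, the constant strings show that $R_\alpha(z_n)-nR_\alpha(e)$ is at least this maximum, whereas $R_\alpha(wa\oplus(1-w)b)$ is at most this maximum. So the endpoint terms can be dropped from \eqref{eq:branch}, and $n\to\infty$ leaves
\begin{equation}
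\int\max\{R_\alpha(a),R_\alpha(b)\}\,dm_0(\alpha)\leq\max_{w\in[0,1]}\int M_\alpha(w)\,dm_0(\alpha).
\end{equation}
If a maximizing $w$ is positive, this forces $R_\alpha(a)\geq R_\alpha(b)$ on the support of $m_0$. If it is zero, it forces $R_\alpha(a)\leq R_\alpha(b)$ there. Thus two points of the support never rank two classical pairs in strictly opposite ways.

Suppose that $\alpha<\beta$ both lie in the support, and take $U=[-\infty,(\alpha+\beta)/2]$. Let $z_n$ have the branches $(a,b)=(e,\one)$, and let $z_n'$ have the branches $(\one,e)$. By \eqref{eq:gain}, $R_\alpha(z_n)>R_\alpha(z_n')$ and $R_\beta(z_n)<R_\beta(z_n')$ for large $n$. This is a contradiction.
\end{proof}

Exchanging the arguments of $\bD$ preserves the axioms and replaces $\alpha$ by $1-\alpha$. We may therefore take $\alpha\geq1/2$, so that $R_\alpha=D_\alpha$.

\begin{lemma}[The max-relative entropies split off]\label{lem:split}
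In this situation, $\bD_0:=\bD-\bT$ is an additive divergence with the chain rule.
\end{lemma}

\begin{proof}
Additivity is clear. For data processing, we first note that
\begin{equation}
\lim_{\eta\to0^+}\bD(a_\eta)=\bT(a)\label{eq:erase}
\end{equation}
for every normalized pair $a=(\rho,\sigma)$. For classical $a$, this follows from Lemma~\ref{lem:classical}. In general $\hat a\succeq a\succeq\check a$ for classical pairs with $\bT(\hat a)=\bT(a)=\bT(\check a)$. Here $\check a$ comes from a measurement containing the elements $\frac12|v_\pm\rangle\langle v_\pm|$, where the unit vectors $v_\pm$ maximize and minimize $\langle v|\rho|v\rangle/\langle v|\sigma|v\rangle$. This proves \eqref{eq:erase}.

If $a\succeq b$, then
\begin{equation}
a\otimes b_\eta\simeq\eta(a\otimes b)\oplus(1-\eta)a\ \succeq\ \eta(a\otimes b)\oplus(1-\eta)b\simeq b\otimes a_\eta.
\end{equation}
By additivity and \eqref{eq:erase}, $\bD(a)+\bT(b)\geq\bD(b)+\bT(a)$. This is data processing for $\bD_0$.

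For the chain rule, let $\gamma$ be the pair of normalized Choi states of $(\cN,\cM)$. No input gives an output with a larger value of $\bT$ than $\gamma$, and so $\bD(\cN\Vert\cM)\leq\bD_0(\cN\Vert\cM)+\bT(\gamma)$. Let $x$ be an input pair with output pair $y$. Modify the input as follows. With probability $\eta$, recorded in a flag, move all of $x$ into the reference system and send half of a maximally entangled state through the channel. The new input is equivalent to $x$, and the new output is $y'=(1-\eta)y\oplus\eta(x\otimes\gamma)$. Since $\bT(y')\geq\bT(x)+\bT(\gamma)$, the chain rule for $\bD$ gives
\begin{equation}
\bD_0(y')\leq\bD_0(x)+\bD_0(\cN\Vert\cM).
\end{equation}
By Lemma~\ref{lem:cont}, the left side tends to $\bD_0(y)$ as $\eta\to0$.
\end{proof}

\begin{lemma}[The direct-sum property]\label{lem:directsum}
An additive divergence that has the chain rule and equals $D_\alpha$ on classical pairs, with $\alpha\in(0,\infty)$, has order $\alpha$.
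\end{lemma}

\begin{proof}
We first prove that, for normalized pairs $a,b$ and all $w\in[0,1]$,
\begin{equation}
\bD\big(wa\oplus(1-w)b\big)\leq\max\{\bD(a),\bD(b)\}.\label{eq:quasi}
\end{equation}

\emph{Proof of \eqref{eq:quasi} for $\alpha\leq1$.} The $n$th tensor power of $wa\oplus(1-w)b$ consists of a random string of $a$'s and $b$'s, drawn independently of the hypothesis. Fix $\delta>0$. Except with some probability $\eta_n\to0$, the string contains at most $k=\lfloor n(w+\delta)\rfloor$ copies of $a$ and at most $l=\lfloor n(1-w+\delta)\rfloor$ copies of $b$. Put $z:=\hat a\otimes\hat b$. Letting the erasure flag decide whether the string is exceptional, we see that
\begin{equation}
a^{\otimes k}\otimes b^{\otimes l}\otimes(z^{\otimes n})_{\eta_n}\succeq\big(wa\oplus(1-w)b\big)^{\otimes n}.
\end{equation}
The third factor is classical. Since $D_\alpha\leq D_1$, its divergence is at most $\eta_nnD_1(z)$. Divide by $n$, and let $n\to\infty$ and $\delta\to0$. This bounds the left side of \eqref{eq:quasi} by $w\bD(a)+(1-w)\bD(b)$.

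\emph{Proof of \eqref{eq:quasi} for $\alpha>1$.} The quasi-entropy \eqref{eq:Q} is multiplicative under tensor products. It also satisfies
\begin{equation}
\bQ(x\oplus y)\geq\bQ(x).\label{eq:summand}
\end{equation}
To see this, write $x=\xi\otimes r$, where $\xi$ is the pair of traces of $x$ and $r$ is normalized. Let $\zeta$ be the pair of traces of $y$. Tracing out $y$ and converting $\hat r$ to $r$ in the second block shows that $(x\oplus y)\otimes\hat r\succeq((\xi\otimes\hat r)\oplus\zeta)\otimes r$. The first factor on the right is classical. Hence $\bQ(x\oplus y)\bQ(\hat r)\geq\bQ(\xi)\bQ(\hat r)\bQ(r)$, which is \eqref{eq:summand}.

For a homogeneous polynomial $P(s,t)=\sum_kc_ks^kt^{n-k}$ with $c_k\geq0$, define
\begin{equation}
\bQ[P]:=\bQ\Big(\bigoplus_kc_k\,a^{\otimes k}\otimes b^{\otimes(n-k)}\Big).
\end{equation}
Proportional blocks can be merged and split reversibly. Thus $\bQ[PP']=\bQ[P]\bQ[P']$, and by \eqref{eq:summand}, $\bQ[P]$ is non-decreasing in each coefficient. Suppose that $P,P'$ have the same degree and that $P>P'$ for all non-zero $(s,t)$ with $s,t\geq0$. By P\'olya's theorem \cite[Section~2.24]{HLP}, $(s+t)^N(P-P')$ has non-negative coefficients for some $N$. Cancelling the factor $\bQ[s+t]^N$, we get $\bQ[P]\geq\bQ[P']$.

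Let $P_w:=ws+(1-w)t$ and $K:=\max_{w\in[0,1]}\bQ[P_w]$. The maximum exists by Lemma~\ref{lem:cont}, and we must show that it is attained at an endpoint. Applying \eqref{eq:branch} $n$ times gives $\bQ[s^n+t^n]\leq2K^n$. For any $v,w\in(0,1)$, there is an integer $k\geq1$ such that
\begin{equation}
P_w^{k+1}\leq P_v\max\{s,t\}^k\qquad\text{for all }s,t\geq0.
\end{equation}
Indeed, if $\max\{s,t\}=1$ and $\min\{s,t\}=1-\delta$, then $P_w\leq e^{-\delta\min\{w,1-w\}}$ and $P_v\geq\min\{v,1-v\}^\delta$. It follows that $P_w^{(k+1)n}<2P_v^n(s^{kn}+t^{kn})$ away from the origin, and so
\begin{equation}
\bQ[P_w]^{(k+1)n}\leq4\,\bQ[P_v]^nK^{kn}.
\end{equation}
Taking $n$th roots and $n\to\infty$ gives $\bQ[P_w]^{k+1}\leq\bQ[P_v]K^k$. If the maximum is attained at some $w\in(0,1)$, it is therefore attained at every $v\in(0,1)$, and by continuity also at the endpoints. This proves \eqref{eq:quasi}.

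\emph{Substitution.} Let $\alpha$ be arbitrary again. Consider a normalized pair $x(a):=(\xi\otimes a)\oplus y$, where $\xi$ is a pair of positive numbers and $a$ is normalized. Let $b$ be a normalized pair with $\bD(b)=\bD(a)$. Appending $b$ in the first block and $a$ in the second turns $x(a)$ into a pair equivalent to $a\otimes x(b)$. By \eqref{eq:branch} and \eqref{eq:quasi},
\begin{equation}
\bD(a)+\bD(x(b))\leq\bD(x(a))+\bD(a).
\end{equation}
By symmetry, $\bD(x(a))=\bD(x(b))$. Now $D_\alpha$ takes every value in $[0,\infty)$ on regular classical pairs. So we can replace the blocks of a direct sum, one at a time, by classical pairs with the same traces and the same divergence. The direct-sum property then follows from the classical one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The last sentence of the theorem follows from Lemma~\ref{lem:directsum}, inequality \eqref{eq:sub}, and Theorem~\ref{thm:rigid}.

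Let $\bD$ satisfy the three axioms. By Lemmas~\ref{lem:classical} and~\ref{lem:split}, after a possible exchange of arguments, $\bD=\bD_0+\bT$, where $\bD_0$ satisfies the axioms and equals $cD_\alpha$ on classical pairs. If $c=0$, then $0\leq\bD_0(a)\leq\bD_0(\hat a)=0$. If $c>0$, then the last sentence of the theorem, applied to $\bD_0/c$, gives $\alpha\leq2$ and $\bD_0=c\widehat D_\alpha$.

Conversely, $\widehat D_\alpha$ for $\alpha\in(0,2]$ and $D_{\max}$ are additive divergences with the chain rule \cite{Mat13,FF,KW,WBHK}. It remains to check that the supremum \eqref{eq:channel} of the sum equals the sum of the three suprema. Every input with invertible $Z$ maximizes both max-relative entropies, since $Z\Gamma^{\cN}Z^\dag\leq uZ\Gamma^{\cM}Z^\dag$ is then equivalent to $\Gamma^{\cN}\leq u\Gamma^{\cM}$. The supremum of $\widehat D_\alpha$ is approached on such inputs \cite{FF,KW}. This completes the proof.
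\end{proof}

\begin{remark}
Suppose that $\bD$ is defined on all pairs of states, with $+\infty$ allowed on non-regular ones, and that it obeys data processing and is lower semicontinuous. Then its value on any pair is the limit of its values on slightly depolarized versions of that pair. In this case Theorem~\ref{thm:main} determines $\bD$ everywhere. Without lower semicontinuity, we make no claim about unequal supports.
\end{remark}

\subsection{Geometric divergences as energy-constrained error exponents}\label{sec:energy}

Katariya and Wilde proposed extending their bounds to inputs of limited energy \cite{KW}. Huang, Lami, Singh, and Wilde bounded energy-constrained adaptive discrimination by the Belavkin--Staszewski and geometric channel divergences \cite{HLSW}. We now show that the geometric divergences of every regular pair give the exact exponents of some problem of this kind. Regula, Lami, Berta, and Tomamichel recently interpreted the Belavkin--Staszewski relative entropy through dilution tasks under maximal distance measures \cite{RLBT}. The interpretation below uses ordinary error probabilities.

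Given an input Hamiltonian $H_A\geq0$, a strategy has energy at most $E$ if, under each hypothesis, the expectation of $H_A$ averaged over its $n$ inputs is at most $E$.

\begin{theorem}\label{thm:energy}
For every normalized regular pair $(\rho,\sigma)$, there are a regular pair of channels $(\cN,\cM)$ and a Hamiltonian $H_A\geq0$ with one-dimensional kernel such that the following hold.
\begin{enumerate}
\item Up to an isometry, the ground state produces $(\rho,\sigma)$. Up to isometries, the outputs of one use on pure inputs of energy at most $E$ converge uniformly to $(\rho,\sigma)$ as $E\to0$.
\item For every $E>0$, the optimal Stein exponent, Chernoff exponent, and Hoeffding exponent at rate $r>0$, over sequential strategies of energy at most $E$, are respectively
\begin{equation}
\widehat D_1(\rho\Vert\sigma),\qquad\sup_{\alpha\in(0,1)}(1-\alpha)\widehat D_\alpha(\rho\Vert\sigma),\qquad\sup_{\alpha\in(0,1)}\frac{\alpha-1}{\alpha}\big(r-\widehat D_\alpha(\rho\Vert\sigma)\big).\label{eq:exponents}
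\end{equation}
Parallel strategies attain them.
\end{enumerate}
\end{theorem}

\begin{proof}
Restrict to the common support and use \eqref{eq:pointer} with $\omega=\omega_0=\sigma$ and $L=\ln T$, where $T=\sigma^{-1/2}\rho\sigma^{-1/2}$. The closure of $\{\omega(s)\}_s$ is a compact subset of $\mathcal A$. Choose $\omega_1,\ldots,\omega_J\in\mathcal A$ whose convex hull contains a neighborhood of this set in $\mathcal A$. Put
\begin{equation}
\cN:=\cN_T,\qquad\cM:=\cN_I,\qquad H_A:=I-|0\rangle\langle0|.
\end{equation}
The first claim follows from \eqref{eq:oneuse}, because $\Vert\bar\omega-\sigma\Vert_1\leq2E$.

The numbers in \eqref{eq:exponents} are the classical exponents of the reverse test $(\hat p,\hat q)$ \cite{HayBook}. With the channels $\mathcal E_t:=\cN_{\Pi_t/\hat q(t)}$, we have $\cN=\sum_t\hat p(t)\mathcal E_t$ and $\cM=\sum_t\hat q(t)\mathcal E_t$. So every strategy with $n$ uses, whatever its energy, can be simulated from $n$ samples of $\hat p$ or $\hat q$. No strategy can therefore exceed \eqref{eq:exponents}.

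For attainability, let $(w_j(s))_j$ be the lexicographically largest probability weights that represent $\omega(s)$. Since $\sigma$ is interior to the hull, $w_0(s)\to1$ as $s\to0$. Apply Lemma~\ref{lem:pointer} with $g$ the normalized indicator function of $[-u,u]$. Each input of $\varphi_n$ has energy $\int ds\,\mu(s)(1-w_0(s))$. As $u\to\infty$, the density $\mu$ concentrates at zero. So we can fix $u$, independently of $n$, such that this energy is at most $E$.

The outcome $Y$ differs by at most $u$ from the log-likelihood ratio $\ell$ of $n$ samples of the reverse test. Decide for $\cN$ when $Y>n\gamma+u$. The two error probabilities are then at most $\Pr_{\hat p}[\ell\leq n\gamma+2u]$ and $\Pr_{\hat q}[\ell>n\gamma]$. The constant $2u$ affects neither the law of large numbers nor the exponents in the Chernoff bounds for these probabilities. Optimizing over $\gamma$ gives \eqref{eq:exponents}.
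\end{proof}

At $E=0$, the experimenter receives only copies of $\rho$ or $\sigma$. The exponents are then given by the Umegaki and Petz--R\'enyi relative entropies \cite{HayBook}. For these channels, any positive energy raises them to the geometric values.

\section{Conclusion}\label{sec:concl}

We have shown that, for states of equal support, the known chain rules for the geometric R\'enyi relative entropies and the max-relative entropy account for all additive divergences that obey \eqref{eq:chain}. Among divergences with the direct-sum property, giving up additivity brings no improvement for $\alpha\leq1$, and it leads at best to the sharp R\'enyi relative entropy for $\alpha>1$. In particular, the limits of Katariya and Wilde cannot be tightened by substituting another divergence of the same order, or another monotone Fisher information, into their chain-rule arguments. An improvement has to use a channel quantity of a different form from \eqref{eq:channel}, or a measure outside these classes.

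Several questions remain. We do not know the classification when the chain rule is weakened to additivity on channels and no direct-sum property is assumed. It would also be useful to treat three or more hypotheses, where several multiplicative operator means are available, and to extend Theorem~\ref{thm:rld} to several parameters.

\appendix

\section{Technical lemmas}

The first lemma is a form of the maximality of the weighted geometric mean established in \cite{FMVW}. We include a short proof of the version that we need.

\begin{lemma}\label{lem:tensor}
Let $X,Y>0$, $C\geq0$, and $w\in(0,1)$. Suppose that
\begin{equation}
\langle x|C^{\otimes n}|x\rangle\leq\langle x|X^{\otimes n}|x\rangle^{1-w}\langle x|Y^{\otimes n}|x\rangle^w
\end{equation}
for all $n$ and all vectors $x$. Then $C\leq G_w(X,Y)$.
\end{lemma}

\begin{proof}
After conjugating all three operators by $X^{-1/2}$, we may assume that $X=I$. Write $Y^{\otimes n}=\sum_yy\,\Pi_y$. The sum has at most $(n+1)^d$ terms, where $d$ is the dimension. The hypothesis gives $\Pi_yC^{\otimes n}\Pi_y\leq y^w\Pi_y$. By the pinching inequality \cite{HayBook},
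\begin{equation}
C^{\otimes n}\leq(n+1)^d\sum_y\Pi_yC^{\otimes n}\Pi_y\leq(n+1)^d(Y^w)^{\otimes n}.
\end{equation}
Evaluate this on $v^{\otimes n}$, take $n$th roots, and let $n\to\infty$.
\end{proof}

The next lemma is Theorem~2 of \cite{MPST}. It is stated there for bounded experiments on general sample spaces, and so we recall why the argument applies to a function defined only on finite alphabets.

\begin{lemma}\label{lem:mpst}
For every additive divergence $\bD$, there is a finite positive Borel measure $m$ on $[-\infty,\infty]$ such that $\bD(a)=\int R_\alpha(a)\,dm(\alpha)$ for all normalized regular classical pairs $a$, with $R_\alpha$ as in \eqref{eq:R}.
\end{lemma}

\begin{proof}
Theorem~1 of \cite{MPST} implies the following: if $R_\alpha(a)>R_\alpha(b)$ for all $\alpha\in[-\infty,\infty]$, then $a^{\otimes n}\succeq b^{\otimes n}$ for all large $n$. In that case $\bD(a)\geq\bD(b)$. Fix a classical pair $e$ with distinct components. Applying this to $a^{\otimes k}\otimes e$ and $b^{\otimes k}$ and letting $k\to\infty$, we see that non-strict inequalities suffice.

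Hence $R(a)-R(b)\mapsto\bD(a)-\bD(b)$ is a well-defined, additive, positive functional on a subgroup of $C[-\infty,\infty]$. This subgroup contains the strictly positive function $R(e)$, and so the functional is bounded. It extends by rational scaling and continuity to the closed linear span, and then by the M.~Riesz extension theorem to a positive linear functional on $C[-\infty,\infty]$. The Riesz representation theorem provides $m$.
\end{proof}

\begin{lemma}\label{lem:cont}
Let $\bD$ be an additive divergence that equals $cD_\alpha$ on classical pairs, with $c\geq0$ and $\alpha\in(0,\infty)$. For normalized regular pairs $a$ and $b$, the function $w\mapsto\bD(wa\oplus(1-w)b)$ is continuous on $[0,1]$.
\end{lemma}

\begin{proof}
For a normalized pair $r$, we have $0\leq\bD(r_\eta)\leq cD_\alpha((\hat r)_\eta)$. The right side tends to zero with $\eta$, uniformly over compact sets of positive definite pairs.

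Let $x_0$ be a normalized positive definite pair, and fix $\eta\in(0,1)$. If normalized pairs $x$ and $y$ are close enough to $x_0$, then $y=(1-\eta)x+\eta r$ with $r$ in a fixed compact neighborhood of $x_0$ consisting of positive definite pairs. Then $x\otimes r_\eta\succeq y$, and so $\bD(y)\leq\bD(x)+\bD(r_\eta)$. Exchanging $x$ and $y$ shows that $\bD$ is continuous at $x_0$. This proves the claim for $w\in(0,1)$.

For the endpoint $w=1$, let $\pi$ be the maximally mixed state on the support of $a$. Then
\begin{equation}
a\otimes b_{1-w}\ \succeq\ wa\oplus(1-w)b\ \succeq\ wa+(1-w)(\pi,\pi).
\end{equation}
The divergences of both outer pairs tend to $\bD(a)$ as $w\to1$. The endpoint $w=0$ is symmetric.
\end{proof}

\end{document}
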